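# Pairwise Matching Beyond Mean Squared Error: Tail Probabilities and Odds Ratios for an Incidence Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm experiment with a binary outcome, pairing subjects in order of risk is known to minimize the variance of the risk difference among block designs. We ask how much of the distribution of the 2×2 table this design optimizes, and give three finite-sample answers. (1) Apart from the edge of the table, we characterize the losses whose expectation it always minimizes. They include every convex loss for the risk difference. (2) It simultaneously minimizes every tail probability of the risk difference beyond an absolute number of events from the truth. (3) It minimizes the mean squared error of the log odds ratio and of the log risk ratio whenever all four expected cell counts are at least five. Some such condition is necessary for the odds ratio. This settles a conjecture of Kapelner, Krieger and Azriel for the unadjusted estimator.

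## 1 Introduction

Our aim is to compare experimental designs through the whole sampling distribution of a trial's result. There are $2n$ subjects with fixed covariates, half of whom are treated, and each subject either has an event or does not. Such a trial is summarized by a 2×2 table, from which one reports a risk difference, a risk ratio or an odds ratio. The experimenter may use balanced complete randomization (BCRD), blocking, or the pairwise matching (PM) of Greevy et al. (2004).

Kapelner et al. (2022) showed that when subjects can be sorted by risk, pairing neighbours minimizes the mean squared error (MSE) of the risk difference among block designs. Bai (2022) proved such a theorem for general outcomes and arbitrary strata, and Azriel et al. (2022) treated unequal allocation. These results concern the second moment of a linear estimator, which depends on the design only through its covariance matrix. They do not say whether PM makes a large error less likely. Nor do they apply to the log odds ratio, for which Kapelner et al. (2022, Section 5) conjecture an analogous theorem on the basis of simulations.

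Later work on other criteria is asymptotic. Among block designs, PM is optimal in the limit for a moment-based surrogate of a quantile of the squared error (Azriel et al., 2024) and for the power of the Cochran–Mantel–Haenszel test (Azriel et al., 2025). Azriel et al. (2026) study asymptotically optimal variance and its conservative estimation.

The closest exact results concern a single sum. Hoeffding (1956) and Gleser (1975) compare sums of independent Bernoulli variables with equal means. When the control risk is constant, our tail theorem follows from Gleser's. Goldstein et al. (2011) obtain stochastic comparisons for stratified Monte Carlo sampling. With two heterogeneous arms there is a new obstacle. A poorly matched pair contributes nearly a random sign to the difference in event counts, so the law of that difference can oscillate between even and odd values and need not be unimodal.

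We show that PM is nevertheless optimal for convex losses, for tail probabilities and for ratio estimators. All three results start from one factorization of the change in the table's generating function when two pairs exchange partners. Section 2 gives the setting, Section 3 states the results, Section 4 works out exact examples and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Our Model and Designs

Given the assignment, responses are independent. Subject $i$ has an event with probability $p_i$ under treatment and $q_i$ under control. We write $v_i:=p_i+q_i$. Unless stated otherwise, the model is *ordered*:

$$p_1\le p_2\le\dots\le p_{2n},\qquad q_1\le q_2\le\dots\le q_{2n}.\tag{1}$$

The experimenter needs only the order. No link function is assumed, and the treatment effect may vary in size and sign. After sorting, Equation 1 holds in every model of the form $\phi(\beta_0+\beta_1x_i+\beta_Tw_i)$, where $\phi$ is monotone and $w_i=\pm1$ is the assignment.

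A *block design* partitions the subjects into blocks of even size and treats a uniformly random half of each block, independently across blocks. Blocks need not be of equal size or consist of consecutive subjects. BCRD has one block, and PM has the blocks $\{1,2\},\{3,4\},\dots$. We say that *PM minimizes* a quantity if no block design gives it a smaller value.

Let $S_T$ and $S_C$ be the numbers of events in the two arms. Under every block design their means are $\mu_T:=\frac12\sum_ip_i$ and $\mu_C:=\frac12\sum_iq_i$. The risk difference and its estimator are

$$\tau:=\frac{\mu_T-\mu_C}{n},\qquad \hat\tau:=\frac{S_T-S_C}{n}.$$

Take $\eta=1$ for the log odds ratio and $\eta=0$ for the log risk ratio. The marginal parameter (see Freedman, 2008) and its estimator are

$$\theta:=\log\frac{\mu_T}{\mu_C}-\eta\log\frac{n-\mu_T}{n-\mu_C},\qquad \hat\theta:=g(S_T)-g(S_C),$$

where $g(s):=\log(s+\frac12)-\eta\log(n-s+\frac12)$. The halves are the usual correction for empty cells (Haldane, 1956), without which the MSE is undefined. The smallest expected cell count is

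$$\lambda:=\min\{\mu_T,\ n-\mu_T,\ \mu_C,\ n-\mu_C\}.$$

## 3 Theoretical Results

Any loss incurred by an estimator computed from the table is a function $L(S_T,S_C)$. Write $\Delta_1$ and $\Delta_2$ for forward differences in its two arguments. Section A.2 proves the following.

**Theorem 3.1 (The losses for which PM is optimal).** *Let $n\ge2$ and $L:\{0,\dots,n\}^2\to\mathbb R$. If*

$$\Delta_1^2L\ge0,\qquad \Delta_2^2L\ge0,\qquad \Delta_1\Delta_2L\le0\tag{2}$$

*wherever these are defined, then PM minimizes $\mathbb E[L(S_T,S_C)]$ in every ordered model. Conversely, if PM minimizes this expectation in every ordered model, then Equation 2 holds at all $(s,t)$ with $s,t\le n-2$.*

Equation 2 is directional convexity (Shaked and Shanthikumar, 1990) in $(s,-t)$. It holds for every convex function of $s-t$, so PM minimizes every convex loss of $\hat\tau-\tau$.

The probability of a large error is not a convex loss, and Theorem 3.1 does not order such probabilities. Our main result, proved in Sections A.3 and A.4, does.

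**Theorem 3.2 (PM minimizes the tails of the risk difference).** *There is an absolute constant $C$ such that, for every $n$, every ordered model and every $c>C$, PM minimizes both*

$$\mathbb P(\hat\tau-\tau\ge c/n)\quad\text{and}\quad\mathbb P(\hat\tau-\tau\le-c/n).$$

*Moreover:*

*(a) If $v_i\le1$ for all $i$, or $v_i\ge1$ for all $i$, then $c>2$ suffices.*

*(b) In every ordered model, PM minimizes the mid-tail $\mathbb P(n\hat\tau>k)+\frac12\mathbb P(n\hat\tau=k)$ for every integer $k>n\tau+3$. It minimizes the lower mid-tail for every integer $k<n\tau-3$.*

The excluded window has width of order $1/n$, while the standard error is typically of order $1/\sqrt n$. Outside the window the comparison has no error term, from the centre of the distribution to its extremes. Part (a) covers every trial in which no risk exceeds one half. Section 4 shows that $C$ cannot be smaller than 1.

Squared error for a ratio estimator generally violates Equation 2. It satisfies the condition on average, however, once the table is not too sparse. This gives the next result, proved in Section A.5.

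**Theorem 3.3 (PM is optimal for ratios when expected counts are at least five).** *In an ordered model with $\lambda\ge5$, PM minimizes $\mathbb E[(\hat\theta-\theta)^2]$, for both the log odds ratio and the log risk ratio. More generally, it minimizes $\mathbb E[(\hat\theta-\theta^*)^2]$ for every target with $|\theta^*-\theta|\le1-5/\lambda$.*

The second statement covers the conditional log odds ratio $2\beta_T$ of a logistic model whenever it lies that close to the marginal one. Section A.6 shows that the conjecture of Kapelner et al. (2022) is false without some restriction.

**Remark 3.1 (PM can be the worst block design for a sparse table).** *Fix $n\ge3$ and a logistic model with distinct $x_i$ and $\beta_1>0$. For all sufficiently negative $\beta_T$, the log odds ratio has strictly larger MSE under PM than under any other block design. This holds for both the marginal and the conditional target.*

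Without a treatment effect, the window in Theorem 3.2 disappears (Section A.7).

**Remark 3.2 (No window is needed under the null).** *In an ordered model with $p_i=q_i$ for all $i$, PM minimizes $\mathbb P(|S_T-S_C|\ge c,\ S_T+S_C=m)$ for all $c$ and $m$. Hence Fisher's two-sided exact test, which ignores the pairs, keeps its level under PM.*

## 4 Numerical Results

Take four subjects with $(p_i,q_i)=(\frac12,0)$ and four with $(p_i,q_i)=(1,\frac12)$. If $j$ low-risk subjects are treated, the error $Z:=n(\hat\tau-\tau)$ is distributed as $2-\mathrm{Bin}(2j,\frac12)$. Averaging over $j$ gives the following values, rounded to three decimals.

| Design | $\mathbb E[Z^2]$ | $\mathbb P(Z\le-3)$ | $\mathbb P(Z\le-2)$ | $\mathbb P(Z\le-1)$ | $\mathbb P(Z\ge1)$ | $\mathbb P(Z\ge2)$ |
|---|---|---|---|---|---|---|
| PM | 1.000 | 0.000 | 0.063 | 0.313 | 0.313 | 0.063 |
| BCRD | 1.571 | 0.030 | 0.120 | 0.323 | 0.372 | 0.107 |
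| Low paired with high | 2.000 | 0.050 | 0.149 | 0.335 | 0.397 | 0.153 |

Here PM is best even inside the window, but that is not always so. Let $n=2$, $q\equiv0$ and $p=(0,0,\epsilon,\epsilon)$. Then $\mathbb P(Z\ge1-\epsilon)$ equals $\epsilon$ under PM and $\epsilon-\epsilon^2/4$ under the pairs $\{1,3\},\{2,4\}$. Thus $C\ge1$.

The variance theorem needs only the $v_i$ to be sorted. This weaker assumption does not suffice for convex losses. Let $p=(0,0,\frac12,\frac12)$ and $q=(\frac12,\frac12,0,0)$, so that $v$ is constant. Then $\mathbb E|Z|$ equals $1/2$ under PM and $7/16$ under the pairs $\{1,3\},\{2,4\}$. The gap survives a small perturbation that makes $v$ strictly increasing.

## 5 Discussion

When one risk score orders the subjects in both arms, the choice among block designs depends very little on how the error will be measured. The same pairs are optimal for absolute error, for the chance of an error of more than a bounded number of events, and for the MSE of all three usual effect measures. For the two ratios, it is enough that the expected table meets the familiar rule of five.

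Several questions remain. Our proof gives explicit constants in parts (a) and (b) of Theorem 3.2, but the general constant $C$ that it yields is large, and we do not know the best value. We do not claim that five is the smallest threshold in Theorem 3.3. Kapelner et al. (2022) also conjecture optimality for the covariate-adjusted logistic regression coefficient. That estimator is not a function of the table, and we have not treated it.

---

# Supplementary Material

## A Proofs

### A.1 The Effect of Uncrossing Two Pairs

A block design can be run by pairing subjects uniformly at random within each block and then randomizing within pairs. It is therefore a mixture of pair designs, as Bai (2022) observed. So it suffices to compare PM with an arbitrary perfect matching $\mathcal M$.

Let $a_i:=1-p_i+p_iz_1$ and $b_i:=1-q_i+q_iz_2$. Under $\mathcal M$, the probability generating function (pgf) of $(S_T,S_C)$ is

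$$G_{\mathcal M}=\prod_{\{i,j\}\in\mathcal M}Q_{ij},\qquad Q_{ij}:=\tfrac12(a_ib_j+a_jb_i).$$

If $\mathcal M$ is not PM, there are $i<j<k<l$ such that $\mathcal M$ contains either $\{i,k\},\{j,l\}$ or $\{i,l\},\{j,k\}$. An *uncrossing* replaces these two pairs by $\{i,j\},\{k,l\}$, giving a matching $\mathcal M'$. It strictly lowers the sum of the index gaps within pairs, so every maximal sequence of uncrossings ends at PM.

For $i<j$ define $D_{ij}:=a_jb_i-a_ib_j$. Expanding both sides verifies that

$$4(Q_{ik}Q_{jl}-Q_{ij}Q_{kl})=D_{il}D_{jk},\qquad 4(Q_{il}Q_{jk}-Q_{ij}Q_{kl})=D_{ik}D_{jl}.$$

In either case,

$$G_{\mathcal M}-G_{\mathcal M'}=\tfrac14DD'H,\tag{3}$$

where $H$ is the product over the $n-2$ untouched pairs. The index pairs of $D$ and $D'$ partition $\{i,j,k,l\}$, and each joins one of $i,j$ to one of $k,l$.

Next, with $\bar a:=(a_i+a_j)/2$ and $\bar b:=(b_i+b_j)/2$,

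$$D_{ij}=\delta\,(z_1-1)\,\bar b+\gamma\,(1-z_2)\,\bar a,\qquad \delta:=p_j-p_i\ge0,\quad\gamma:=q_j-q_i\ge0.\tag{4}$$

Write $\langle L,G\rangle$ for the expectation of $L$ under the pgf $G$, and use primes for the quantities belonging to $D'$. Multiplying $G$ by $z_1-1$ or $z_2-1$ amounts to applying $\Delta_1$ or $\Delta_2$ to $L$. Equations 3 and 4 therefore give

$$\begin{aligned}4(\mathbb E_{\mathcal M}L-\mathbb E_{\mathcal M'}L)={}&\delta\delta'\langle\Delta_1^2L,\bar b\bar b'H\rangle+\gamma\gamma'\langle\Delta_2^2L,\bar a\bar a'H\rangle\\&-\delta\gamma'\langle\Delta_1\Delta_2L,\bar b\bar a'H\rangle-\gamma\delta'\langle\Delta_1\Delta_2L,\bar a\bar b'H\rangle.\end{aligned}\tag{5}$$

### A.2 The Losses for which PM is Optimal

Under Equation 2, all four terms of Equation 5 are nonnegative. This proves sufficiency.

For the converse, fix $s,t\le n-2$. Let $\mathcal M$ agree with PM except for the pairs $\{1,3\},\{2,4\}$. Among subjects $5,\dots,2n$, give the top $2s$ the risk $p_i=1$ and the top $2t$ the risk $q_i=1$. Set all other risks of these subjects to $\epsilon$. Then $H\to z_1^sz_2^t$ as $\epsilon\to0$. For the first four subjects consider three choices, each of which gives an ordered model.

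- If $p=(0,0,\epsilon,\epsilon)$ and $q=0$, then $D_{14}D_{23}=\epsilon^2(z_1-1)^2$.
- If $p=0$ and $q=(0,0,\epsilon,\epsilon)$, then $D_{14}D_{23}=\epsilon^2(z_2-1)^2$.
- If $p=(0,0,\epsilon^2,\epsilon^2)$ and $q=(0,0,0,\epsilon)$, then $D_{14}D_{23}=-\epsilon^3(z_1-1)(z_2-1)+O(\epsilon^4)$.

Divide the inequality $\mathbb E_{\mathcal M}L-\mathbb E_{PM}L\ge0$ by the leading power of $\epsilon$ and let $\epsilon\to0$. This yields the three inequalities of Equation 2 at $(s,t)$. ∎

### A.3 Two Lemmas on Sums of Independent Variables

For a pgf $R(z)=\sum_sR_sz^s$, call $s$ an *ascent* if $R_s>R_{s-1}$. In this section $R$ is a product of pgfs of degree one or two with positive coefficients, and $\nu$ is its mean.

**Lemma A.1.** *For every $s$ we have $R_{s-1}R_{s+2}\le R_sR_{s+1}$. Consequently $(1+z)R$ has unimodal coefficients. Also, if two consecutive positive integers are not ascents of $R$, then no larger integer is.*

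*Proof.* All zeros of $R$ lie in the open left half-plane. The Hurwitz matrix of such a polynomial has no negative minors (Asner, 1970; Kemperman, 1982). The difference $R_sR_{s+1}-R_{s-1}R_{s+2}$ is one of its 2×2 minors, which proves the inequality.

On the support, the inequality says that $R_s/R_{s-2}$ is nonincreasing in $s$. The successive differences of the coefficients of $(1+z)R$ are $R_s-R_{s-2}$, so those coefficients are unimodal. The inequality also says that $R_{s+2}/R_{s+1}\le R_s/R_{s-1}$, which gives the last claim. ∎

The next lemma extends the bound of Darroch (1964) on the mode of a Bernoulli sum.

**Lemma A.2.** *(i) If all factors of $R$ are log-concave and have degree at most $d$, every ascent of $R$ is at most $\nu+d$. (ii) Without log-concavity, every ascent of $\frac12(1+z)R$ is at most $\nu+3$.*

*Proof.* (i) Let $X_1,X_2,\dots$ be the independent summands, and let $R^{(k)}$ be the pgf with $X_k$ omitted. Log-concavity is preserved by convolution, so $R^{(k)}$ is unimodal. If $s$ is an ascent of $R$, then $R^{(k)}$ has an ascent in $\{s-d,\dots,s\}$. Hence $R^{(k)}$ is nondecreasing up to $u:=s-d$.

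We may assume $u\ge0$, so that $R_u>0$. Given that the total equals $u$, the law of $X_k$ is its original law reweighted by $j\mapsto R^{(k)}_{u-j}$. This weight is nonincreasing, so the conditional mean of $X_k$ is at most $\mathbb EX_k$. Summing over $k$ gives $u\le\nu$.

(ii) Add a fair Bernoulli summand. By Lemma A.1, omitting any original summand leaves a unimodal law. The argument above, with $d=2$, bounds the conditional mean of each original summand. The added one has conditional mean at most 1. Thus $s-2\le\nu+1$. ∎

### A.4 PM Minimizes the Tails of the Risk Difference

Exchanging the arms preserves Equation 1, so we treat only upper tails. Let $N:=n+S_T-S_C$ and $\mu:=\mathbb EN$. Each claim concerns integers $k$ strictly larger than $\mu$ plus a constant. By continuity, we may therefore assume that $p$ and $q$ are strictly increasing with entries in $(0,1)$. This approximation can be made while keeping the hypothesis of (a).

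**Step 1: Reduction to ascents.** Put $m_i:=p_i-q_i$ and $u_i:=v_i-1$, so that $|m_i|+|u_i|\le1$. Let $e_i(z):=\frac12(1-m_i)+\frac12(1+m_i)z$. Then

$$a_i(z)=e_i+\tfrac12u_i(z-1),\qquad z\,b_i(1/z)=e_i-\tfrac12u_i(z-1).$$

A pair $\{i,j\}$ contributes to $N$ a summand with pgf

$$F(z):=zQ_{ij}(z,1/z)=e_ie_j+\tfrac14\kappa(z-1)^2,\qquad\kappa:=-u_iu_j.$$

Its coefficients satisfy

$$F_0,F_2\ge\frac\kappa4,\qquad 2F_1=1-m_im_j-\kappa,\qquad F_1^2-4F_0F_2=\frac{(m_i-m_j)^2}{4}-\kappa.\tag{6}$$

Similarly,

$$zD_{ij}(z,1/z)=(u_j-u_i)(z-1)\,\ell(z),\qquad \ell:=\frac{u_je_i-u_ie_j}{u_j-u_i}.\tag{7}$$

By Equation 4, $\ell$ is a Bernoulli pgf whose mean is a convex combination of $(p_i+p_j)/2$ and $1-(q_i+q_j)/2$. This mean is at most the sum of those two numbers, which is the contribution of subjects $i$ and $j$ to $\mu$.

By Equation 3, the pgfs of $N$ under $\mathcal M$ and $\mathcal M'$ differ by a positive multiple of $(z-1)^2R$, where

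$$R:=\ell\,\ell'\prod_{\text{untouched pairs}}F$$

has mean $\nu\le\mu$. Summing coefficients from degree $k$ upward gives

$$\mathbb P_{\mathcal M}(N\ge k)-\mathbb P_{\mathcal M'}(N\ge k)=(\text{positive constant})\cdot(R_{k-2}-R_{k-1}).\tag{8}$$

So the uncrossing does not increase this tail unless $k-1$ is an ascent of $R$.

**Step 2: Parts (a) and (b).** Under the hypothesis of (a), every pair has $\kappa\le0$. By Equation 6, every $F$ then has real zeros and is a product of two Bernoulli pgfs. Lemma A.2(i) with $d=1$ shows that $k-1$ is not an ascent when $k>\mu+2$. This proves (a).

The mid-tail of $N$ at $k$ equals $\mathbb P(N+J\ge k+1)$, where $J$ is an independent fair Bernoulli variable. Apply Equation 8 at $k+1$, with $\frac12(1+z)R$ in place of $R$. By Lemma A.2(ii), $k$ is not an ascent when $k>\mu+3$. This proves (b).

**Step 3: Choosing the uncrossing.** For the general claim, it suffices to find an absolute constant $C_0$ such that every matching other than PM has *some* uncrossing for which all ascents of $R$ are at most $\nu+C_0$. Then $C=C_0+1$ works.

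Call a pair *rough* if its pgf is not log-concave, that is, if $F_1^2<F_0F_2$. A rough pair has $F_1<1/3$. By Equation 6, it also has $4F_1^2<4F_0F_2\le F_1^2+\kappa$, so $\kappa>3F_1^2>0$. Moreover,

$$2F_1\ge1-(1-|u_i|)(1-|u_j|)-\kappa=|u_i|+|u_j|-2\kappa\ge2\sqrt\kappa\,(1-\sqrt\kappa).$$

The last two bounds give $\sqrt\kappa>1-1/\sqrt3$. Hence $\kappa>1/6$ and $1-\sqrt\kappa\le\frac52F_1$. Also $|m_i|\le1-|u_i|\le1-\kappa\le2(1-\sqrt\kappa)$, and likewise for $m_j$. Thus every rough pair with $i<j$ satisfies

$$u_i<0<u_j,\qquad F_0,F_2>\tfrac1{24},\qquad |m_i|,|m_j|\le5F_1.\tag{9}$$

If $\mathcal M$ has at most one rough pair, use any uncrossing. Otherwise, *uncross the two rough pairs with the smallest values of $F_1$*. This is possible because both pairs straddle the sign change of $u$. Let $\epsilon$ be the larger of these two values of $F_1$.

In this second case, each of $\ell,\ell'$ joins a subject with $u<0$ to one with $u>0$. By Equation 7, each is a convex combination of two of the $e_i$. Since $e_i(-1)=-m_i$, Equation 9 gives

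$$|\ell(-1)|,\ |\ell'(-1)|\le5\epsilon.\tag{10}$$

Let $r$ be the number of rough pairs left untouched. Their product has degree $2r$, and all other factors of $R$ are log-concave. If $s$ is an ascent of $R$, the product of those other factors has an ascent of at least $s-2r$. By Lemma A.2(i),

$$\text{every ascent of }R\text{ is at most }\nu+2r+2.\tag{11}$$

It remains to handle large $r$. From now on $r\ge144$, so Equation 10 applies. All implied constants below are absolute.

**Step 4: The parity oscillation is small.** For each factor $F$ of $R$, including the two linear ones, put $\alpha:=F_1(1-F_1)$ and $\beta:=F_0F_2$. Its variance is $\sigma_F^2=\alpha+4\beta$, and

$$|F(e^{\mathrm i\varphi})|^2=1-2\alpha(1-\cos\varphi)-4\beta\sin^2\varphi.$$

Hence

$$|F(e^{\mathrm i\varphi})|\le\exp\{-\alpha(1-\cos\varphi)-2\beta\sin^2\varphi\}.\tag{12}$$

Let $A$ and $B$ be the sums of $\alpha$ and $\beta$ over all factors. The variance of $R$ is $\sigma^2=A+4B$. A log-concave factor has $\beta\le F_1\sqrt{F_0F_2}\le\alpha/2$. An untouched rough factor has $1/576<\beta\le1/4$. By our choice of uncrossing, it also has $\alpha\ge2\epsilon/3$. Therefore

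$$r/144\le\sigma^2\le3A+r,\qquad A\ge\tfrac23r\epsilon.\tag{13}$$

We claim that

$$\int_{\pi/2}^{3\pi/2}|R(e^{\mathrm i\varphi})|\,d\varphi=O(\sigma^{-3}).\tag{14}$$

If $A\ge\sigma^2/6$, Equation 12 bounds the integrand by $e^{-\sigma^2/6}$, which suffices.

Otherwise $B\ge\sigma^2/5$, and Equation 13 gives $r\ge\sigma^2/2$ and $\epsilon\le3A/\sigma^2$. Write $\varphi=\pi+\psi$. By Equation 10, each linear factor has modulus at most $5\epsilon+|\psi|$. Apply Equation 12 to the remaining factors, whose values of $\alpha$ sum to at least $A-\frac12$. The integral is then at most

$$e^{1/2-A}\int_{-\pi/2}^{\pi/2}(5\epsilon+|\psi|)^2e^{-2B\sin^2\psi}\,d\psi=O\!\left(e^{-A}(A^2\sigma^{-5}+\sigma^{-3})\right)=O(\sigma^{-3}).$$

This proves Equation 14.

**Step 5: Locating the last ascent.** Let $|\varphi|\le\pi/2$. Equation 12 gives $|F(e^{\mathrm i\varphi})|\le e^{-\sigma_F^2\varphi^2/5}$. Each summand lies in $\{0,1,2\}$, so $\sigma_F^2\le1$, and its centred characteristic function differs from $e^{-\sigma_F^2\varphi^2/2}$ by $O(\sigma_F^2|\varphi|^3)$. Replacing the factors one at a time yields

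$$\left|e^{-\mathrm i\nu\varphi}R(e^{\mathrm i\varphi})-e^{-\sigma^2\varphi^2/2}\right|=O\!\left(\sigma^2|\varphi|^3e^{-\sigma^2\varphi^2/5}\right).$$

Insert this estimate and Equation 14 into the inversion formula

$$R_{s-1}-R_s=\frac1{2\pi}\int_{-\pi/2}^{3\pi/2}(e^{\mathrm i\varphi}-1)e^{-\mathrm is\varphi}R(e^{\mathrm i\varphi})\,d\varphi.$$

Since $|e^{\mathrm i\varphi}-1|\le|\varphi|$, the error on $|\varphi|\le\pi/2$ integrates to $O(\sigma^{-3})$. Extending the Gaussian integral to the whole line costs another $O(\sigma^{-3})$. Let $f_\sigma$ be the centred normal density with variance $\sigma^2$. We obtain an absolute constant $K$ such that, for all $s$,

$$R_{s-1}-R_s\ge f_\sigma(s-1-\nu)-f_\sigma(s-\nu)-K\sigma^{-3}.\tag{15}$$

Suppose that $r\ge r_0:=144(5K+3)^2$, so that $\sigma\ge5K+3$. For $0\le x\le\sigma$ we have $-f_\sigma'(x)\ge x/(5\sigma^3)$. The right side of Equation 15 is therefore nonnegative for the two consecutive integers $s$ with $5K\le s-1-\nu<5K+2$. Neither is an ascent, and by Lemma A.1 no larger integer is. So every ascent is at most $\nu+5K+1$.

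If $r<r_0$, use Equation 11 instead. In both cases $C_0=2r_0+2$ works. ∎

### A.5 PM is Optimal for Ratios

Let $L(s,t):=(g(s)-g(t)-\theta^*)^2$. Since $g$ is increasing, $\Delta_1\Delta_2L=-2\,\Delta g(s)\,\Delta g(t)\le0$. By Equation 5 and the symmetry between the arms, it suffices to show that

$$\mathbb E[\Delta_1^2L(S,T)]\ge0\quad\text{when }(S,T)\text{ has pgf }\bar b\bar b'H.$$

Here $S$ is a sum of $n-2$ independent Bernoulli variables, with $\mathbb ES\in[\mu_T-2,\mu_T]$. The variable $T$ is a sum of $n$ independent Bernoulli variables, with $\mathbb ET=\mu_C$. Define

$$\rho:=g(S+1)-g(T)-\theta^*,\qquad \omega(s):=(\Delta g(s))^2+(\Delta g(s+1))^2.$$

Expanding the squares gives

$$\Delta_1^2L(S,T)=\omega(S)+2\rho\,\Delta^2g(S).\tag{16}$$

**Step 1: Curvature.** For $0\le s\le n-2$,

$$\Delta^2g(s)=\log\left(1-(s+\tfrac32)^{-2}\right)-\eta\log\left(1-(n-s-\tfrac12)^{-2}\right).$$

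This is increasing in $s$, and its two terms have opposite signs. For $0<h<1$,

$$-2\log(1-h^2)=\sum_{k\ge1}\frac{2h^{2k}}k\le\sum_{k\ge1}\frac{2h^{2k}}k\sum_{j=1}^{2k-1}\frac1j=\log^2(1+h)+\log^2(1-h).$$

The right side is at most $\omega(s)$ for $h=(s+\frac32)^{-1}$. When $\eta=1$, the same is true for $h=(n-s-\frac12)^{-1}$. Hence $2|\Delta^2g|\le\omega$.

**Step 2: Association.** Within a pair $\{i,j\}$, the treated and control responses have covariance $-\frac14(p_j-p_i)(q_j-q_i)\le0$. Two binary variables with nonnegative covariance are associated. Association is preserved by independent unions and by increasing maps (Esary et al., 1967). Thus $(S,-T)$ is associated, meaning that any two increasing functions of it have nonnegative covariance.

Both $\rho$ and $\Delta^2g(S)$ are such functions. Equation 16 and Step 1 now give

$$\mathbb E[\Delta_1^2L(S,T)]\ge\mathbb E[\omega(S)]+2\,\mathbb E[\rho]\,\mathbb E[\Delta^2g(S)]\ge(1-|\mathbb E\rho|)\,\mathbb E[\omega(S)].\tag{17}$$

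It remains to show that $|\mathbb E\rho|\le1$.

**Step 3: Bias.** Let $X$ be a sum of independent Bernoulli variables, with $\mathbb EX=m>0$. Then

$$\mathbb E\frac1{X+1}=\int_0^1\mathbb E(1-y)^X\,dy\le\int_0^1e^{-my}\,dy\le\frac1m.$$

By Jensen's inequality, $\mathbb E\log(X+1)\ge\log m$. Let $c\ge\lambda$ be the expected cell count that corresponds to $X$.

First take $X=T$ or $X=n-T$, so that $m=c$. Convexity gives $-\log(1-y/2)\le y\log2$ on $[0,1]$. Hence $\log(X+\frac12)\ge\log(X+1)-(\log2)/(X+1)$. Using Jensen's inequality for the upper bound, we get

$$-\frac{0.7}\lambda\le\mathbb E\log(X+\tfrac12)-\log c\le\frac{0.5}\lambda.\tag{18}$$

Next take $X=S$ or $X=n-2-S$, so that $c-2\le m\le c$. The function $x\mapsto\log\frac{x+3/2}{x+1}$ is convex. Therefore

$$\mathbb E\log(X+\tfrac32)-\log c\ge\log\left(\frac m{m+1}\cdot\frac{m+3/2}{m+2}\right)\ge\log\left(\frac{\lambda-2}{\lambda-1}\cdot\frac{\lambda-1/2}{\lambda}\right).$$

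Multiplied by $-\lambda$, the last expression equals the integral of $(1-y/\lambda)^{-1}$ over $[0,\frac12]\cup[1,2]$. This integral decreases in $\lambda$, and at $\lambda=5$ it equals $5\log(40/27)<2$. Using Jensen's inequality again for the upper bound, we get

$$-\frac2\lambda\le\mathbb E\log(X+\tfrac32)-\log c\le\frac{1.5}\lambda.\tag{19}$$

The logarithms in $g(T)$ are covered by Equation 18, and those in $g(S+1)$ by Equation 19. Both intervals contain zero, and their lengths sum to $4.7/\lambda$. For either value of $\eta$, it follows that

$$|\mathbb E\rho|\le\frac{4.7}\lambda+|\theta-\theta^*|\le1.$$

Equation 17 completes the proof. ∎

### A.6 PM Can be the Worst Block Design for a Sparse Table

Let $\xi_i:=\beta_0+\beta_1x_i$, in increasing order, and let $\epsilon:=e^{\beta_T}\to0$. Then $p_i=\epsilon e^{\xi_i}+O(\epsilon^2)$ and $1-q_i=\epsilon e^{-\xi_i}+O(\epsilon^2)$. Both targets satisfy $\theta^*=2\log\epsilon+O(1)$.

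In Equation 5, each of $\delta,\delta',\gamma,\gamma'$ is asymptotic to a positive multiple of $\epsilon$. The mixed differences of $L$ are bounded. The two pure second differences are

$$\Delta_1^2L(s,t)=-2\theta^*\Delta^2g(s)+O(1),\qquad \Delta_2^2L(s,t)=2\theta^*\Delta^2g(t)+O(1).$$

With probability tending to one, the first is evaluated at $s=0$ and the second at $t=n-2$. For $n\ge3$ we have $\Delta^2g(0)<0<\Delta^2g(n-2)$, so both expectations tend to $-\infty$. For small $\epsilon$, each of the finitely many possible uncrossings therefore strictly increases the MSE. Every other block design gives positive weight to a matching other than PM, so it is strictly better than PM. ∎

### A.7 No Window is Needed under the Null

If $p=q$, then $D_{ij}=(p_j-p_i)(z_1-z_2)$. Each $Q_{ij}$ is a nonnegative combination of $1$, $z_1z_2$ and $z_1+z_2$. Equation 3 is thus a nonnegative combination of the homogeneous polynomials

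$$(z_1z_2)^j\left[\left(\frac{z_1+z_2}2\right)^{k+2}-z_1z_2\left(\frac{z_1+z_2}2\right)^k\right].$$

Each fixes $S_T+S_C$ and compares two laws for $S_T-S_C$, namely those of $V_{k+2}$ and $V_k$. Here $V_k$ is a sum of $k$ independent fair signs. For $c\ge1$ with the parity of $k$,

$$\mathbb P(V_{k+2}\ge c)-\mathbb P(V_k\ge c)=\tfrac14\left[\mathbb P(V_k=c-2)-\mathbb P(V_k=c)\right]\ge0.$$

By symmetry, this proves the first claim of Remark 3.2.

With equal arms, Fisher's test rejects when $|S_T-S_C|$ reaches a threshold determined by $S_T+S_C$. It keeps its level under BCRD, because the responses are then independent of a uniformly random balanced assignment. By the first claim, it rejects no more often under PM. ∎
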